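# Σ-GRIL: Exact Differentiation of Generalized Rank Landscapes with 1-parameter Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** GRIL is a vectorization of 2-parameter persistence built from generalized ranks, and its use in end-to-end learning rests on its being piecewise affine. We prove a stronger statement. For every star-shaped interval, GRIL at a center point is the value at 0 of the ordinary persistence landscape of an explicit scalar filtration of the suspension of the input complex. One barcode computation therefore gives the exact values for all ranks and, for continuous worms, exact sub-gradients. We also determine the affine pieces for all polygonal shapes and the optimal Lipschitz constant for all star-shaped ones. Piecewise affinity extends to any number of parameters, whereas no simplexwise scalar model exists beyond two.

## 1 Introduction

Learning a scalar filter function through its persistence barcode is now a standard technique. It works because each endpoint of a bar is the value of one simplex, which the persistence algorithm identifies [3]. Filter functions with values in $\mathbb R^2$ carry more information but have no barcode, so incomplete invariants are used instead. Vipond's landscape [19] and its refinements [12] use ranks over rectangles, which can be read off restrictions to lines. The Generalized Rank Invariant Landscape (GRIL) of Xin, Mukherjee, Samaga and Dey [20] uses generalized ranks over non-rectangular intervals called *worms*. It is computed on a grid by binary search, with a zigzag persistence computation at every step.

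Mukherjee, Samaga, Xin, Oudot and Dey [16] turned GRIL into a trainable layer, D-GRIL. Their main theorem says that, for discrete $\ell$-worms, GRIL is affine on the cells of an explicit hyperplane arrangement. Scoccola et al. [17] gave a general criterion for a multiparameter descriptor to be semilinear, and verified it for signed measures and Vipond's landscape. For the continuous worms with which GRIL was first defined, [20] proves Lipschitz continuity, hence differentiability almost everywhere.

In this paper, we show that GRIL comes from a single ordinary barcode. Given a bifiltration with $n$ simplices, a center point and a star-shaped interval, we write down a scalar filtration with $3n+2$ simplices whose landscape at $0$ is GRIL, for all ranks and homological degrees (Theorem 4.3). To our knowledge, this was known only for rectangles. The construction strengthens the theory of [16] in four ways.

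- GRIL is piecewise affine for **every polygonal shape**. Each piece depends on just one simplex, even when the shape has slanted sides (Theorem 4.5).
- For star-shaped intervals, we characterize continuity and find the **optimal Lipschitz constant**. We also obtain $\ell^r$-stability with no dependence on the number of ranks (Theorem 4.6).
- For continuous worms, one persistence computation per center gives an **exact Clarke sub-gradient at every point**, with no grid, binary search or gradient sampling (Theorem 4.7).
- Piecewise affinity holds for convex polytopes in **any number of parameters** (Theorem 5.1). The one-simplex property fails from three parameters on (Proposition 5.2).

The analysis also shows that some statements of [16] need correction. Its arrangement is too coarse for $\ell\ge3$. For $\ell\ge2$, the partial derivatives need not be $0$ or $\pm1$, and GRIL with discrete worms is discontinuous (Proposition 4.9). We refer throughout to the arXiv version of [16].

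The closest earlier reduction is that of Dey, Kim and Mémoli [8], who compute a generalized rank from a zigzag along the boundary of the interval. Together with the conversion of Dey and Hou [7], it gives one ordinary persistence computation *per interval*. (See also [9] for limits over a fixed poset.) Our filtration handles all widths at once. It draws on the boundary viewpoint of [8] and on coning as in extended persistence [5]. The complexes $X_w$ below are simplicial relatives of the algebraic Čech complex used by Lenzen [15], and the positive half of our filtration resembles the pushforwards behind projected barcodes [1, 13].

## 2 Overview

The generalized rank over an interval $I$ is the rank of a map from a limit to a colimit. The colimit is captured by the union of the complexes $K_w$, $w\in I$. The limit is not captured by their intersection, since a compatible family of homology classes need not have a common representative cycle.

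Suspension removes this obstruction. The complex $K_w$ is the intersection of two subcomplexes, one for each coordinate. Coning them off with two different apexes gives a complex $X_w$ with the same homology, shifted by one degree. A compatible family of classes on $I$ can now be represented by a single cycle in $\bigcap_{w\in I}X_w$. This cycle consists of one representative at each end of the lower boundary of $I$, coned off, together with a chain joining the two.

As $I$ grows, the intersection shrinks and the union grows. Placing the intersections at negative times and the unions at positive times produces one filtration, and GRIL measures how far its bars extend on both sides of $0$. Sections 4 and 5 state the results, and Appendix A contains the full proofs.

## 3 Background

### 3.1 Multiparameter persistent homology

We order $\mathbb R^2$ coordinatewise and write $w\ll z$ when both inequalities are strict. The lower and upper sets generated by $S$ are ${\downarrow}S$ and ${\uparrow}S$.

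Let $K$ be a simplicial complex with $n$ simplices. A *bifiltration function* is a map $f\colon K\to\mathbb R^2$, written $f(\sigma)=(\sigma^x,\sigma^y)$, that is monotone for the face order. Put $K_w=\{\sigma: f(\sigma)\le w\}$. For $q\ge0$, homology over a field $\mathbb F$ gives the persistence module $M_w=H_q(K_w)$.

A set is *connected* if any two of its points are joined within it by a finite sequence of successively comparable points. An *interval* is a nonempty connected set $I$ that is order-convex, meaning that $w\le z\le w'$ with $w,w'\in I$ implies $z\in I$.

**Definition 3.1 (Generalized rank [14]).** For an interval $I$, $\mathsf{rk}(I)$ is the rank of the composite $\varprojlim M|_I\to M_p\to\varinjlim M|_I$, which does not depend on $p\in I$.

The elements of the limit are the *sections*, that is, the families $(s_w)_{w\in I}$ compatible with the maps of $M$.

### 3.2 Landscapes

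A *shape* is a compact interval $W\subset\mathbb R^2$ with $0$ in its interior. It is *star-shaped* if $tW\subseteq W$ for $0\le t\le1$. We put $\ell_x=-\min_{w\in W}w^x$ and $\ell_y=-\min_{w\in W}w^y$.

**Definition 3.2 (GRIL, after [20]).** For a shape $W$, a center $p$ and $k\ge1$,
$$\lambda_{q,k}(f,p)=\sup\{d>0:\mathsf{rk}(p+dW)\ge k\},\qquad \sup\emptyset=0 .$$

This is finite, because for large $d$ some $w\in p+dW$ has $K_w=\emptyset$.

Consider the squares $[-1,1]^2+(j,-j)$ with $|j|\le\ell-1$. Their union over integers $j$ is the *discrete worm* $W^{\rm d}_\ell$ of [16]. (We include $j=0$, without which the 1-worm would be empty.) Their union over real $j$ is the *continuous worm* of [20],
$$W^{\rm c}_\ell=\{(x,y):|x|\le\ell,\ |y|\le\ell,\ |x+y|\le2\}.$$
All continuous worms are star-shaped. So is $W^{\rm d}_2$, the shape used in the experiments of [16].

We use the following standard facts about a scalar filter $F$ on a finite complex, possibly taken relative to a subcomplex [10]. Order the simplices by $F$, with faces first. The persistence algorithm forms disjoint pairs of simplices that depend only on this order. The bars are $[F(\sigma),F(\tau))$ for pairs $(\sigma,\tau)$, and $[F(\sigma),\infty)$ for unpaired $\sigma$. The rank from time $-d$ to time $d$ counts the bars containing $[-d,d]$. The $k$-th *persistence landscape* at $0$ is the $k$-th largest of the numbers $\max\{0,\min(-b,e)\}$ over the bars $[b,e)$, and is $0$ if there are fewer than $k$ bars [2].

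### 3.3 Stochastic sub-gradient descent

For a locally Lipschitz function $\mathcal L$, the Clarke subdifferential $\partial\mathcal L(\theta)$ is the convex hull of the limits of gradients at points tending to $\theta$.

**Proposition 3.3 ([6, Corollary 5.9]).** *Let $\mathcal L\colon\mathbb R^D\to\mathbb R$ be locally Lipschitz and definable in an o-minimal structure. Let $\theta_{i+1}=\theta_i-\eta_i(g_i+\zeta_i)$ with $g_i\in\partial\mathcal L(\theta_i)$. Assume that:*

- *$\eta_i\ge0$, $\sum\eta_i=\infty$ and $\sum\eta_i^2<\infty$;*
- *the iterates are almost surely bounded;*
- *$(\zeta_i)$ is a martingale difference sequence whose conditional second moments are at most a locally bounded function of $\theta_i$.*

*Then almost surely $\mathcal L(\theta_i)$ converges and every limit point $\theta$ of the iterates satisfies $0\in\partial\mathcal L(\theta)$.*

## 4 Structure and differentiability of GRIL

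Section 4.1 constructs the scalar filtration. Sections 4.2–4.4 derive the affine pieces, stability and sub-gradients, and Section 4.5 discusses discrete worms.

### 4.1 GRIL as a 1-parameter landscape

The suspension $\Sigma K$ consists of two new vertices $u,v$ and the simplices $\sigma,u\sigma,v\sigma$ for $\sigma\in K$. For a subcomplex $Y$ containing $u$ and $v$, write
$$\mathsf H_q(Y)=H_{q+1}(Y,\{u,v\}).$$
For subcomplexes $A,B\subseteq K$, let $X(A,B)=\{u,v\}\cup A\cup B\cup uA\cup vB$. Define
$$A_w=\{\sigma:\sigma^x\le w^x\},\qquad B_w=\{\sigma:\sigma^y\le w^y\},\qquad X_w=X(A_w,B_w),$$
$$X_I=\bigcap_{w\in I}X_w,\qquad U_I=\bigcup_{w\in I}K_w .$$
There is a natural isomorphism $\mathsf H_q(X_w)\cong H_q(K_w)$ (Lemma A.1).

**Proposition 4.1.** *For every interval $I\subseteq\mathbb R^2$ and every $p\in I$, $\mathsf{rk}(I)$ is the rank of*
$$\mathsf H_q(X_I)\to\mathsf H_q(X_p)\cong H_q(K_p)\to H_q(U_I).$$

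Now let $W$ be star-shaped. Its *gauges* are
$$h^+(z)=\inf\{d>0:z\in{\downarrow}(dW)\},\qquad h^-(z)=\inf\{d>0:w\ll z\text{ for some }w\in dW\}.$$
Put $\kappa=h^+(1,1)$. For $W^{\rm c}_\ell$, we have $\ell_x=\ell_y=\ell$, $\kappa=1$, and
$$h^+(x,y)=\max\{0,\ x/\ell,\ y/\ell,\ (x+y)/2\},\qquad h^-(z)=h^+(-z).$$

**Definition 4.2 (Suspension filter).** For $z=(x,y)$, let
$$\alpha(z)=\begin{cases}x/\ell_x,&x\le0,\\ \min\{\kappa x,h^+(z)\},&x\ge0,\end{cases}\qquad
\beta(z)=\begin{cases}y/\ell_y,&y\le0,\\ \min\{\kappa y,h^+(z)\},&y\ge0,\end{cases}$$
$$\gamma(z)=\begin{cases}\min\{\alpha(z),\beta(z)\},&z\ge0,\\ -h^-(z),&\text{otherwise.}\end{cases}$$
With $z_\sigma=f(\sigma)-p$, set
$$F(\sigma)=\gamma(z_\sigma),\qquad F(u\sigma)=\alpha(z_\sigma),\qquad F(v\sigma)=\beta(z_\sigma),$$
and let $Y_t=\{u,v\}\cup\{F\le t\}$.

The following is our main theorem.

**Theorem 4.3.** *Let $W$ be a star-shaped shape. Then $(Y_t)_{t\in\mathbb R}$ is a filtration of $\Sigma K$, and for all $q\ge0$ and $d>0$,*
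$$\mathsf{rk}(p+dW)=\operatorname{rank}\big(\mathsf H_q(Y_{-d})\to\mathsf H_q(Y_d)\big).$$
*Consequently, $\lambda_{q,k}(f,p)$ is the $k$-th persistence landscape at $0$ of the module $t\mapsto H_{q+1}(Y_t,\{u,v\})$, for every $q$ and $k$.*

*Overview of the proof:* For $I=p+dW$, we check that $Y_{-d}=X_I$, that $Y_0=X_p$, and that $Y_d=X(A,B)$ with $A\cap B=U_I$. Proposition 4.1 then applies.

### 4.2 Affine pieces and the differential

In this subsection $W$ need not be star-shaped.

**Definition 4.4.** A finite set $\Phi$ of nonzero linear forms on $\mathbb R^2$ *describes* $W$ if

1. it contains $\pm x/\ell_x$ and $\pm y/\ell_y$, and
2. the sets ${\downarrow}W$ and $\{z:w\ll z\text{ for some }w\in W\}$ are unions of cells of the arrangement of lines $\{\varphi=0\}$, $\{\varphi=1\}$, $\varphi\in\Phi$.

Every shape that is a finite union of convex polygons is described by some $\Phi$, since both sets in (2) are then finite unions of polyhedra. For the worms we may take
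$$\Phi^{\rm c}_\ell=\pm\{x/\ell,\ y/\ell,\ (x+y)/2\},\qquad \Phi^{\rm d}_\ell=\pm\{x/j,\ y/j:1\le j\le\ell\}.$$

The *candidates* are the zero function and the linear functions $(f,p)\mapsto\varphi(f(\sigma)-p)$, for $\varphi\in\Phi$ and $\sigma\in K$. Let $\mathcal H_\Phi$ be the arrangement in $\mathbb R^{2n+2}$ of the hyperplanes on which two distinct candidates agree. Its cells are relatively open. We consider only those that consist of bifiltration functions.

**Theorem 4.5.** *Let $\Phi$ describe $W$. On each cell of $\mathcal H_\Phi$, of any dimension, $\lambda_{q,k}$ equals a single candidate. On a top-dimensional cell where it equals $\varphi(f(\sigma)-p)$,*
$$\frac{\partial\lambda_{q,k}}{\partial f(\sigma)}=\nabla\varphi,\qquad \frac{\partial\lambda_{q,k}}{\partial p}=-\nabla\varphi,\qquad \frac{\partial\lambda_{q,k}}{\partial f(\tau)}=0\quad(\tau\ne\sigma).$$

*Overview of the proof:* The three complexes in Proposition 4.1 change only when the width passes a candidate. Continuity is not used.

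For $s$ fixed centers, one superposes $s$ arrangements in $\mathbb R^{2n}$. For continuous worms this gives $O(sn^2)$ hyperplanes, whatever $\ell$ is. For discrete worms with $\ell\le2$, it recovers [16, Theorem 4.5].

### 4.3 Stability

Let $C(W)\in(0,\infty]$ be the larger of the Lipschitz constants of $h^+$ and $h^-$ for the norm $\|\cdot\|_\infty$. For example, $C(W^{\rm c}_\ell)=1$.

**Theorem 4.6.** *Let $W$ be a star-shaped shape.*

1. *The functions $\lambda_{q,k}$ are continuous for all $K,q,k$ if and only if $h^+$ and $h^-$ are continuous.*
2. *If $C(W)<\infty$, then for $1\le r\le\infty$ and all bifiltration functions $f,f'$,*
$$\Big\|\big(\lambda_{q,k}(f,p)-\lambda_{q,k}(f',p)\big)_{q\ge0,\,k\ge1}\Big\|_r\le3^{1/r}\,C(W)\,\Big\|\big(\|f(\sigma)-f'(\sigma)\|_\infty\big)_{\sigma\in K}\Big\|_r .$$
3. *For $r=\infty$, no constant smaller than $C(W)$ works, even when $K$ is a single edge.*

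The case $W=W^{\rm c}_\ell$, $r=\infty$ of part 2 is the stability theorem of [20].

*Overview of the proof:* Each simplex of $K$ gives three simplices of $\Sigma K$, and each of these is an endpoint of at most one bar. Conversely, both gauges occur as GRIL values of an edge.

### 4.4 Exact sub-gradients

Fix a subcomplex $K'\subseteq K$ containing all vertices. Let $\theta\in\mathbb R^D$ list values $\theta(\tau)\in\mathbb R^2$ for $\tau\in K'$, together with centers $p_1,\dots,p_s$. Let $f_\theta(\sigma)$ be the coordinatewise maximum of $\theta(\tau)$ over the $\tau\subseteq\sigma$ in $K'$. This covers lower-star bifiltrations and, with $K'=K$, all bifiltration functions. Let $\mathcal G(\theta)$ list the values $\lambda_{q,k}(f_\theta,p_j)$ for all $q\le\dim K$, $k\le n$ and $j\le s$.

**Theorem 4.7.** *Let $W=W^{\rm c}_\ell$. For every $\theta$, one can compute $\mathcal G(\theta)$ and a matrix $J$ with at most four nonzero entries per row such that*
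$$J^{\mathsf T}\nabla N(\mathcal G(\theta))\in\partial(N\circ\mathcal G)(\theta)\quad\text{for every }C^1\text{ loss }N.$$
*The cost is $s$ ordinary persistence computations on $3n$ simplices, plus $O(sn\log n)$ arithmetic operations and comparisons, independently of $\ell$.*

**Corollary 4.8.** *If $N$ is $C^1$ and definable, then Proposition 3.3 applies to $\mathcal L=N\circ\mathcal G$ with the directions computed in Theorem 4.7.*

Indeed, $\mathcal G$ is piecewise linear by Theorem 4.5 and Lipschitz by Theorem 4.6, so $\mathcal L$ is definable and locally Lipschitz.

### 4.5 Practical considerations

Discrete worms were introduced to keep the boundary zigzag short. The next proposition shows that they behave worse than continuous ones.

**Proposition 4.9.** *Let $W=W^{\rm d}_\ell$ with $\ell\ge2$, let $K$ be an edge $e$ with vertices $a,b$, and let $\lambda(f)=\lambda_{0,2}(f,0)$.*

1. *$\lambda$ is discontinuous.*
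2. *On a nonempty open set of bifiltration functions that meets the hyperplane $-a^x/\ell=e^x/(\ell-1)$,*
$$\lambda(f)=\min\{-a^x/\ell,\ e^x/(\ell-1)\}.$$

By part 1, the Lipschitz property proved in [20] for continuous worms does not transfer to discrete worms, although [16, Proposition 4.3 and Corollary 4.6] use it for them. Part 2 exhibits a partial derivative $-1/\ell$, whereas [16, Theorem 4.7] allows only $0$ and $\pm1$.

The hyperplanes of [16] involve only integer ratios between two coordinates. For $\ell\ge3$ they miss the crease in part 2, so [16, Theorem 4.5] does not hold as stated. Our Theorem 4.5, with $\Phi^{\rm d}_\ell$, supplies a correct arrangement and differential.

These remarks concern the mathematical statements of [16] and not its experiments. They favor the continuous worm, which by Theorem 4.7 needs no discretization.

## 5 More than two parameters

Let $f\colon K\to\mathbb R^m$ be monotone. Let $W\ni0$ be the interior of a convex polytope, and assume that it is order-convex. Define $\lambda_{q,k}$ as in Definition 3.2. The sets ${\downarrow}W$ and ${\uparrow}W$ are open convex polyhedra containing $0$, so
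$${\downarrow}W=\{z:\varphi(z)<1\ \ \forall\varphi\in\Phi^+\},\qquad {\uparrow}W=\{z:\varphi(z)<1\ \ \forall\varphi\in\Phi^-\}$$
for finite sets $\Phi^\pm$ of linear forms. Let $\Phi$ consist of $\Phi^+$, $\Phi^-$ and the coordinate forms. The candidates are now $0$ and the functions
$$\varphi\big((f_1(\sigma_1),\dots,f_m(\sigma_m))-p\big),\qquad\varphi\in\Phi,\quad\sigma_1,\dots,\sigma_m\in K.$$

**Theorem 5.1.** *On each cell of the arrangement of hyperplanes where two distinct candidates agree, $\lambda_{q,k}$ equals a single candidate.*

Here a candidate can involve several simplices, and for $m\ge3$ this is unavoidable.

**Proposition 5.2.** *Let $m\ge3$, $\ell>1$ and $W=\{w:\|w\|_\infty<\ell,\ |\sum_i w_i|<m\}$. Let $K$ be the complete graph on $m$ vertices. There is no finite set $\Psi$ of functions $\mathbb R^m\to\mathbb R$ such that*
$$\lambda_{0,1}(f,0)\in\{\psi(f(\sigma)):\psi\in\Psi,\ \sigma\in K\}\quad\text{for all monotone }f.$$

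A landscape value at $0$ is either zero or, up to sign, a filter value. So for $m\ge3$, Theorem 4.3 has no analogue on a fixed finite complex whose filter values each depend on a single $f(\sigma)$.

## 6 Conclusion

In two parameters, the generalized ranks over all dilates of a star-shaped interval are ranks of one ordinary persistence module on the suspension. The same construction yields the affine pieces of GRIL, its optimal Lipschitz constant and its exact sub-gradients. Our results are theoretical, and the effect of exact values and gradients on training remains to be measured.

## Appendix A. Proofs

### A.1 Generalized rank on the suspension

Chains of $\Sigma K$ are taken relative to $\{u,v\}$, so that $\partial(uc)=c-u\partial c$ and $\partial(vc)=c-v\partial c$. A $(q+1)$-chain has the form $\xi=c-ua+vb$, with $c\in C_{q+1}(K)$ and $a,b\in C_q(K)$. It is a cycle exactly when $\partial a=\partial b=0$ and $\partial c=a-b$.

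The first lemma is a form of the Mayer–Vietoris isomorphism.

**Lemma A.1.** *The map $[z]\mapsto[vz-uz]$ is an isomorphism $H_q(A\cap B)\to\mathsf H_q(X(A,B))$, natural for inclusions of $A$ and $B$. If $\xi=c'+c''-ua+vb$ is a cycle of $X(A,B)$ with $c'$ in $A$ and $c''$ in $B$, then $[\xi]$ corresponds to $[a-\partial c']$.*

*Proof.* The map is well defined and natural, since $\partial(vz-uz)=-(v\partial z-u\partial z)$.

Every cycle $\xi$ can be written as in the statement. Then $z=a-\partial c'=b+\partial c''$ is a cycle of $A\cap B$, and $\xi-\partial(uc'+vc'')=vz-uz$. This proves surjectivity and the formula.

For injectivity, suppose $vz-uz=\partial(e-ua'+vb')$ in $X(A,B)$. Then $\partial e=a'-b'$ and $\partial a'=-z$. Split $e=e'+e''$ with $e'$ in $A$ and $e''$ in $B$. The chain $a'-\partial e'=b'+\partial e''$ lies in $A\cap B$ and has boundary $-z$. ∎

**Lemma A.2.** *If $I\subseteq\mathbb R^2$ is an interval and $g\in\mathbb R^2$, then each of $I\cap{\downarrow}g$ and $I\cap{\uparrow}g$ is empty or an interval.*

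*Proof.* It suffices to prove this for $I\cap P$, where $P$ is a closed half-plane bounded by a horizontal or vertical line, and then apply that case twice. Order-convexity is clear.

Join two points of $I\cap P$ by a sequence of successively comparable points of $I$. The polygonal path through this sequence lies in $I$ by order-convexity. If the path leaves $P$, take its first and last points on the boundary line. These two points are comparable, so we may delete the part between them. What remains is a sequence in $I\cap P$. ∎

**Lemma A.3.** *For $p\in I$, the spaces $\varprojlim M|_I$ and $\mathsf H_q(X_I)$ have the same image in $M_p$.*

*Proof.* By naturality in Lemma A.1, a class in $\mathsf H_q(X_I)$ maps to a section. This gives one inclusion.

Conversely, let $s$ be a section. For $w,w'\in I$, the classes $s_w$ and $s_{w'}$ have the same image in $M_{w\vee w'}$, because $I\cap{\downarrow}(w\vee w')$ is connected by Lemma A.2.

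There are only finitely many distinct complexes $X_w$. Choose a finite set $T\subseteq I$ containing $p$ with $X_I=\bigcap_{w\in T}X_w$. List the minimal elements of $T$ as $w_1,\dots,w_r$, with increasing $x$-coordinates and hence decreasing $y$-coordinates. Since $X_w$ grows with $w$, we have $X_I=\bigcap_jX_{w_j}$.

Let $z_i$ be a cycle of $K_{w_i}$ representing $s_{w_i}$. For $i<r$, choose a chain $c_i$ in $K_{w_i\vee w_{i+1}}$ with $\partial c_i=z_i-z_{i+1}$. Then
$$\xi=c_1+\dots+c_{r-1}-uz_1+vz_r$$
is a cycle.

Fix $j$, and note that $w_i\vee w_{i+1}=(w_{i+1}^x,w_i^y)$. Hence $z_1$ and the $c_i$ with $i<j$ lie in $A_{w_j}$, while $z_r$ and the $c_i$ with $i\ge j$ lie in $B_{w_j}$. So $\xi$ lies in $X_{w_j}$, where by Lemma A.1 it corresponds to
$$z_1-\partial(c_1+\dots+c_{j-1})=z_j.$$
Thus $\xi$ is a cycle of $X_I$ that maps to $s_{w_j}$ for every $j$. Some $w_j\le p$, so $\xi$ maps to $s_p$. ∎

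The next proof uses the known freeness of cycle modules in two parameters (see [4]).

**Lemma A.4.** *For $p\in I$, the maps $M_p\to\varinjlim M|_I$ and $M_p\to H_q(U_I)$ have the same kernel.*

*Proof.* The second map factors through the first, which gives one inclusion. Write $\iota_w\colon M_w\to\varinjlim M|_I$ for the canonical maps.

The cycle spaces $Z_q(A_w)$ form a chain of subspaces of $Z_q(K)$, and so do the $Z_q(B_w)$. Any two chains of subspaces of a finite-dimensional space have a common adapted basis $E$, meaning that each subspace is spanned by a subset of $E$. Hence each $Z_q(K_w)=Z_q(A_w)\cap Z_q(B_w)$ is spanned by the elements of $E$ it contains.

An element $e\in E$ lies in $Z_q(K_w)$ exactly when $w\ge g_e$, where $g_e$ is the join of the values of $f$ on the support of $e$. Define a linear map $\psi\colon Z_q(K)\to\varinjlim M|_I$ by $\psi(e)=\iota_w[e]$ for any $w\in I\cap{\uparrow}g_e$, and $\psi(e)=0$ if there is no such $w$. By Lemma A.2, the choice of $w$ does not matter. By linearity,
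$$\psi(z)=\iota_w[z]\qquad\text{for all }w\in I\text{ and }z\in Z_q(K_w).$$

Every $(q+1)$-simplex $\tau$ of $U_I$ lies in some $K_w$ with $w\in I$, so $\psi(\partial\tau)=0$. If $z\in Z_q(K_p)$ is a boundary in $U_I$, it follows that $\iota_p[z]=\psi(z)=0$. ∎

*Proof of Proposition 4.1.* The rank of a composite through $M_p$ is determined by the image of the first map and the kernel of the second. Apply Lemmas A.3 and A.4. ∎

*Proof of Theorem 4.3.* The gauges are finite, nonnegative and positively homogeneous. The gauge $h^+$ is nondecreasing and vanishes exactly on $\{z\le0\}$. The gauge $h^-$ is nonincreasing and vanishes on $\{z\ge0\}$. The sets $dW$ are compact and increase with $d$. Hence, for $d>0$,
$$z\in{\downarrow}(dW)\iff h^+(z)\le d,\qquad \text{no }w\in dW\text{ has }w\ll z\iff h^-(z)\ge d.\tag{1}$$

*The filtration.* Each of $\alpha,\beta,\gamma$ is nonnegative and nondecreasing on an upper set, and nonpositive and nondecreasing on its complement. So all three are nondecreasing.

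If $w\in dW$ and $w\ll z=(x,y)$, then $-d\ell_x<x$. Therefore
$$h^-(z)\ge-x/\ell_x.\tag{2}$$
This gives $\gamma\le\alpha$ when $x<0$. When $x\ge0$, either $\gamma=\min(\alpha,\beta)$ or $\gamma\le0\le\alpha$. Thus $\gamma\le\alpha$ everywhere, and likewise $\gamma\le\beta$. So each $Y_t$ is a subcomplex.

*Negative times.* Let $I=p+dW$. We have $u\sigma\in X_I$ if and only if $z_\sigma^x\le-d\ell_x$, that is, $F(u\sigma)\le-d$. The same argument applies to $v\sigma$. We have $\sigma\in X_I$ if and only if no $w\in I$ has $w\ll f(\sigma)$. By (1), this means $F(\sigma)\le-d$. Hence $Y_{-d}=X_I$.

*Nonnegative times.* For $t\ge0$, put $A^t=\{\sigma:\alpha(z_\sigma)\le t\}$ and $B^t=\{\sigma:\beta(z_\sigma)\le t\}$. On $\{z\ge0\}$ we have $\gamma=\min(\alpha,\beta)$, and elsewhere both sides are at most $0$. Hence $Y_t=X(A^t,B^t)$.

Since $\alpha\le0$ exactly when $x\le0$, and $\beta\le0$ exactly when $y\le0$, we get $Y_0=X_p$.

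With $\rho=\max(x,y,0)$, we have $h^+(z)\le h^+(\rho,\rho)=\kappa\rho$, and so
$$\max\{\alpha(z),\beta(z),0\}=\min\{\kappa\rho,h^+(z)\}=h^+(z).$$
By (1), $A^d\cap B^d=\{\sigma:f(\sigma)\in{\downarrow}I\}=U_I$.

Lemma A.1 now identifies $\mathsf H_q(Y_0)\to\mathsf H_q(Y_d)$ with $H_q(K_p)\to H_q(U_I)$, and Proposition 4.1 gives the rank formula. Thus $\mathsf{rk}(p+dW)$ counts the bars $[b,e)$ with $d\le-b$ and $d<e$. Taking the supremum over the $d$ for which this count is at least $k$ gives the landscape. ∎

### A.2 Affine pieces, stability and sub-gradients

*Proof of Theorem 4.5.* The weak order of the candidates is constant on a cell. Let $0=d_0<d_1<\dots<d_r$ be their distinct nonnegative values. Each $d_i$ is given by one fixed candidate throughout the cell. Partition $(0,\infty)$ into the points $d_1,\dots,d_r$ and the complementary open intervals.

The part containing $d$ determines the signs of $\varphi(z_\sigma/d)$ and $\varphi(z_\sigma/d)-1$, for all $\varphi\in\Phi$ and $\sigma\in K$. For $I=p+dW$:

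- $\sigma\in U_I$ if and only if $z_\sigma/d\in{\downarrow}W$;
- $\sigma\in X_I$ if and only if no $w\in W$ has $w\ll z_\sigma/d$;
- $u\sigma\in X_I$ if and only if $-z^x_\sigma/(d\ell_x)\ge1$, and similarly for $v\sigma$;
- $A_p$ and $B_p$ are determined by the signs of the coordinates of the $z_\sigma$.

By Definition 4.4, all these conditions are decided by the signs above. By Proposition 4.1, the set $\{d>0:\mathsf{rk}(p+dW)\ge k\}$ is therefore a union of parts, and the same parts occur throughout the cell. This set is bounded, so its supremum is $d_i$ for a fixed $i$. The derivatives follow. ∎

**Example A.5.** Let $K$ be an edge $e$ with vertices $a,b$. Take $q=0$, $p=0$, $f(e)=z=(x,y)$, and any shape $W$. Note that $\mathsf{rk}(I)\le\min_{w\in I}\dim M_w$, with equality when $M|_I$ is constant.

(a) We have $\dim M_w=2$ exactly when both vertices are present and the edge is absent. Hence
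$$\mathsf{rk}(dW)\ge2\iff dW\subseteq{\uparrow}f(a)\cap{\uparrow}f(b)\ \text{ and }\ z\notin{\downarrow}(dW).$$

(b) Let $f(a)=(x,-R)$ and $f(b)=(-R,y)$, with $-R\le\min(x,y)$. Every $K_w$ is then empty or connected. Hence
$$\mathsf{rk}(dW)\ge1\iff dW\subseteq{\uparrow}(-R,-R)\ \text{ and no }w\in dW\text{ has }w\ll z.$$

*Proof of Theorem 4.6.* We use the interpolation argument of [18]. Let $F,F'$ be the suspension filters of $f,f'$, viewed as vectors in $\mathbb R^{3n}$. Each $F_t=(1-t)F+tF'$ is a filter. Let $\Lambda(t)$ list its landscape values at $0$, over all $q$ and $k$.

Cut $[0,1]$ into finitely many closed segments such that the weak order of the numbers $0$ and $\pm F_t(\tau)$ is constant in the interior of each. On one segment, we can use a fixed pairing and a fixed ranking of the bars. Each entry of $\Lambda(t)$ is then $0$ or $\pm F_t(\tau)$ for a fixed simplex $\tau$. Different nonzero entries use different bars, and hence different simplices. So $\Lambda$ has $\ell^r$-speed at most $\|F-F'\|_r$ on each segment, and
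$$\|\Lambda(0)-\Lambda(1)\|_r\le\|F-F'\|_r.\tag{3}$$

The two formulas defining each of $\alpha,\beta,\gamma$ both vanish on the common boundary of their regions. If the gauges are continuous, then so are $\alpha,\beta,\gamma$. Since $F$ depends only on $f-p$, Theorem 4.3 and (3) show that $\lambda_{q,k}$ is continuous.

Suppose $C=C(W)<\infty$. Both gauges vanish at $0$, so $\kappa\le C$. By (2), $1/\ell_x\le h^-(-1,0)\le C$, and likewise $1/\ell_y\le C$. So every formula in Definition 4.2 is $C$-Lipschitz. Splitting a segment where it crosses from one region to the other shows that $\alpha,\beta,\gamma$ are $C$-Lipschitz. Part 2 now follows from (3).

For the converses, let $z$ range over a bounded set, on which the gauges are bounded, and take $R$ large. By (1), Example A.5(a) with $f(a)=f(b)=(-R,-R)$ gives $\lambda_{0,2}=h^+(z)$, and Example A.5(b) gives $\lambda_{0,1}=h^-(z)$. In both cases $z\mapsto f$ is an isometry for the sup norm. This proves part 3 and the remaining direction of part 1. ∎

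*Proof of Theorem 4.7.* Compute $f_\theta$ in order of dimension, using the $O(\log n)$ facets of each simplex. Then, for each center:

1. evaluate $F$;
2. sort the $3n$ simplices by $F$, breaking ties by dimension and then by a fixed labeling;
3. run the persistence algorithm;
4. sort the numbers $\max\{0,\min(-b,e)\}$ in each degree.

By Theorem 4.3, this returns $\mathcal G(\theta)$ at the stated cost.

Every finite number that is compared or returned is a linear form in $\theta$ with at most four nonzero coefficients: two for simplex values and two for the center. Store these forms, and use symbolic perturbation [11]. That is, compare two forms first by their values at $\theta$, and then lexicographically by their coefficients. This takes constant time. It agrees with comparing their values at $\theta_\varepsilon=\theta+(\varepsilon,\varepsilon^2,\dots,\varepsilon^D)$ for all small $\varepsilon>0$.

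Let $J$ be the matrix of the returned forms. Each of the finitely many comparisons is either between identical forms or strict at $\theta_\varepsilon$. So $\mathcal G(\theta')=J\theta'$ for all $\theta'$ in an open set containing $\theta_\varepsilon$ for all small $\varepsilon>0$. By Theorem 4.6, $\mathcal G$ is continuous, so $\mathcal G(\theta)=J\theta$ and
$$J^{\mathsf T}\nabla N(\mathcal G(\theta))=\lim_{\varepsilon\to0^+}\nabla(N\circ\mathcal G)(\theta_\varepsilon)\in\partial(N\circ\mathcal G)(\theta).\qquad∎$$

*Proof of Proposition 4.9.* Let $-\rho$ be the largest of the four vertex coordinates, and let $f(e)=z=(x,y)$. By Example A.5(a),
$$\lambda=\sup\{d\in(0,\rho/\ell]:z/d\notin{\downarrow}W\},\qquad {\downarrow}W=\bigcup_{j=1-\ell}^{\ell-1}{\downarrow}(1+j,1-j).$$

For part 1, take $\rho=3\ell$ and $x=2$. If $y=0$, only the corners $j=0,1$ can dominate $z/d$. So $z/d\in{\downarrow}W$ exactly when $d\ge1$, and $\lambda=1$. If $0<y\le2$, only the corner $j=0$ can, and $\lambda=2$.

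For part 2, let $f$ range over a small neighborhood of
$$f(a)=(-\ell,-3\ell),\qquad f(b)=(-3\ell,-3\ell),\qquad f(e)=(\ell-1,\ 5/2-\ell).$$
Then $\rho=-a^x$, and both $\rho/\ell$ and $x/(\ell-1)$ are close to $1$. For $d$ near $1$, the condition $y/d\le1-j$ means $j\le\ell-2$. So, for such $d$, we have $z/d\notin{\downarrow}W$ exactly when $d<x/(\ell-1)$. The supremum is therefore $\min\{\rho/\ell,\ x/(\ell-1)\}$. ∎

### A.3 More than two parameters

*Proof of Theorem 5.1.* Let $P=\prod_i(\{-\infty\}\cup f_i(K))$, and let $\pi\colon\mathbb R^m\to P$ round each coordinate down. Then $M=\bar M\circ\pi$ for a module $\bar M$ over the finite poset $P$. On a cell, the order of the numbers $f_i(\sigma)$ and $p_i$ is fixed for each $i$. So the abstract poset $P$, the module $\bar M$ and the element $\pi(p)$ are fixed.

Fix a projective presentation and an injective copresentation of $\bar M$. Pulling them back along $\pi$ gives exact sequences
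$$Q_1\to Q_0\to M\to0,\qquad 0\to M\to E^0\to E^1 .$$
Each $Q_j$ is a finite sum of constant modules $\mathbb F$ supported on sets ${\uparrow}g$, with $g\in P$. Each $E^j$ is a finite sum of constant modules $\mathbb F$ supported on sets $\{w\ll g\}$, with $g\in\prod_i(f_i(K)\cup\{\infty\})$. The maps $Q_1\to Q_0$ and $E^0\to E^1$ are given by scalar matrices that are fixed on the cell.

Let $I=p+dW$. An open convex set is connected in the sense of Section 3.1, because sufficiently close points are joined through their meet. This applies to $I\cap\{w\ll g\}$ and $I\cap\{w\gg g\}$. Every point of $I\cap{\uparrow}g$ lies below a point of the latter set, so $I\cap{\uparrow}g$ is connected too.

Hence a summand of $Q_j$ has colimit $\mathbb F$ over $I$ if its support meets $I$, and colimit $0$ otherwise. The same holds for limits of the summands of $E^j$. Colimits are right exact and limits are left exact. So $\varinjlim M|_I$ is the cokernel, and $\varprojlim M|_I$ is the kernel, of the respective submatrix indexed by the summands that meet $I$.

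The map $M_p\to\varinjlim M|_I$ is induced by the inclusion of the summands of $Q_0$ that are nonzero at $p$. The map $\varprojlim M|_I\to M_p$ is induced by the projection onto such summands of $E^0$. Thus, on the cell, $\mathsf{rk}(I)$ depends only on which supports meet $I$.

The set ${\uparrow}g$ meets $I$ exactly when $\varphi(g-p)<d$ for all $\varphi\in\Phi^+$. Since $I$ is open, $\{w\ll g\}$ meets $I$ exactly when $\varphi(g-p)<d$ for all $\varphi\in\Phi^-$. Here infinite coordinates are read as limits. The forms in $\Phi^+$ have nonnegative coefficients and those in $\Phi^-$ have nonpositive coefficients, so each value $\varphi(g-p)$ is either $-\infty$ or a candidate.

Therefore $\mathsf{rk}(I)$ depends only on the position of $d$ among the candidates. We conclude as in the proof of Theorem 4.5. ∎

*Proof of Proposition 5.2.* Let $g$ range over a small open cube around $(-1,\dots,-1)$. Give vertex $i$ the value whose $i$-th coordinate is $g_i$ and whose other coordinates are $-2\ell$. Give each edge the join of the values of its endpoints. Every $K_w$ is then empty or a complete graph. So $\mathsf{rk}(dW)\ge1$ exactly when $d\le2$ and no $w\in dW$ has $w\ll g$.

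Put $\delta=-\sum_ig_i/m$, which is close to $1$. If $d\le\delta$, every $w\in dW$ has $\sum w_i>\sum g_i$, so none has $w\ll g$. If $d>\delta$, then $g$ lies in the open set $dW$, because $\ell>1$ and the cube is small. In that case some $w\in dW$ has $w\ll g$. Hence $\lambda_{0,1}(f,0)=\delta$.

Each $f(\sigma)$ depends on at most two coordinates of $g$. As $m\ge3$, it is independent of some $g_i$, whereas $\delta$ is strictly monotone in $g_i$. In a product grid of $N^m$ points of the cube, an equation $\delta=\psi(f(\sigma))$ therefore holds at no more than $N^{m-1}$ points. For $N>n|\Psi|$, these equations cannot cover the grid. ∎
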